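\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\title{A counterexample and a corrected convex hull theorem for the sequential
competitive facility location problem under partially binary rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

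\begin{abstract}
We consider the main polyhedral theorem of Guo, Wang, Chen, and Dai
(arXiv:2508.08135, Theorem 4.3). It asserts that, for a fixed decision of the
follower, their improved submodular inequalities describe the convex hull of the
mixed 0-1 hypograph of the leader's market share. This theorem cannot be proved at
full strength, because it is false: we give a counterexample with three customers
and three locations, which is the smallest possible. In its place, we show that the
asserted description holds if and only if the customers' preference sets form a
balanced family. The proof is short and self-contained, and rests on one integral
identity and one classical argument about vertices. For arbitrary instances, the
description is accurate up to the factor $1-1/e$, which is best possible, and the
convex hull need not have an extended formulation of polynomial size. The two new
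integer formulations of Guo et al.\ remain exact, and their linear programming
bounds remain equal.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the sequential competitive facility location problem (SCFLP), a leader selects
$p$ locations, a follower answers with $r$ locations, and the two firms divide the
demand of the customers. Under the partially binary rule, a customer looks only at
the most attractive open facility of each firm and divides the demand between these
two in proportion to their attractiveness \citep{Biesinger}. Every decision $y$ of
the follower imposes a nonlinear bound on the leader's payoff, and this bound defines
a mixed 0-1 set $\U_y$. Linear descriptions of these sets are the basis of
branch-and-cut algorithms for the problem.

\citet{Guo} introduced the improved submodular inequalities, which define a
polyhedron $\CP_y\supseteq\U_y$. Their Theorem 4.3 states that, in every instance
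and for every $y$,
\begin{equation}\label{eq:claim}
\conv(\U_y)=\CP_y .
\end{equation}
We set out to find a simpler proof of this statement. No proof exists, since
\eqref{eq:claim} is false in general. We therefore determine exactly the instances
in which it is true, and give a short proof for all of them.

\subsection{Polyhedral approaches}

Submodular inequalities go back to \citet{NW}. \citet{Qi} applied them to the SCFLP
under the proportional rule; see \citet{Xiao} for recent work on that rule. For the
partially binary rule and a single customer, \eqref{eq:claim} is Theorem 3.8 of
\citet{Chen}. \citet{Guo} pass from one customer to many through a decomposition
lemma, and this is the step that fails.

The ideas behind our correction are classical. Writing a location objective in terms
of nested sets of locations is the canonical representation of \citet{CNW}. The
integrality properties of balanced matrices are due to \citet{Berge} and
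\citet{FHO}; see the survey \citet{CCV}. The closest earlier result is that of
\citet{Crama}, who used balancedness to characterize the 0-1 polynomials whose
term-by-term concave extension is the concave envelope. After the market share is put
in the form of Lemma \ref{lem:level}, our criterion is the case of this
characterization in which the variables are $1-x_j$ and all nonlinear terms have
negative coefficients. We claim no novelty for the abstract criterion, although we
prove everything that it requires. The factor $1-1/e$ for linear programming (LP)
relaxations of location problems goes back to \citet{CFN}. We obtain it by the
rounding estimate of \citet{GW}, and show its sharpness by adapting a standard
maximum coverage example; see \citet{AS}.

\subsection{Contributions}

Our contribution is to refute \eqref{eq:claim} and to use these ideas to establish
what is true in its place. Specifically:
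\begin{enumerate}
\item We give a counterexample to Theorems 4.3 and 5.2 and Lemma B.1 of \citet{Guo},
and we locate the invalid step (Section \ref{sec:counter}).
\item We prove that \eqref{eq:claim} holds if and only if the preference sets are
balanced (Theorem \ref{thm:main}). The proof uses no submodularity theory, no LP
duality, and no earlier convex hull theorem. The single-customer theorem is a
corollary.
\item We prove that \eqref{eq:claim} always holds up to the sharp factor $1-1/e$
(Theorem \ref{thm:approx}).
\item We rederive, without \eqref{eq:claim}, the exactness and the equal LP bounds of
the two new formulations of \citet{Guo}. We also deduce from a lower bound of
\citet{GJW} that no other compact formulation describes $\conv(\U_y)$ in general
(Section \ref{sec:ef}).
\end{enumerate}

\subsection{Organization and Notations}

Section \ref{sec:form} fixes the model and Section \ref{sec:counter} gives the
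counterexample. Section \ref{sec:main} proves the corrected theorem, Section
\ref{sec:ef} treats extended formulations, and Section \ref{sec:concl} concludes. Two
supplementary proofs are placed in the appendices.

We write $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{a,0\}$. The symbols $\one$ and $e_j$
stand for the all-ones vector and the $j$-th unit vector. For $x\in\R^n$ and
$A\subseteq[n]$, we put $x(A)=\sum_{j\in A}x_j$.

\section{Problem formulation}\label{sec:form}

An instance consists of customers $i\in[m]$ with demands $w_i>0$, locations $j\in[n]$
with attractiveness $v_{ij}>0$, and integers $p,r\in[n]$. The leader chooses from
$\X=\{x\in\{0,1\}^n:x([n])=p\}$ and the follower from
$\Y=\{y\in\{0,1\}^n:y([n])=r\}$. For $y\in\Y$, define
\[
c^y_{ij}=\frac{v_{ij}}{v_{ij}+\max_{k\in[n]}v_{ik}y_k}\quad(j\in[n]),
\qquad c^y_{i(n+1)}=0 .
\]
For $b>0$, the map $a\mapsto a/(a+b)$ is strictly increasing on $\R_+$. Hence the
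leader's market share at $x\in\{0,1\}^n$ is
\[
g(x,y)=\sum_{i=1}^m w_i\,
\frac{\max_{j}v_{ij}x_j}{\max_{j}v_{ij}x_j+\max_{k}v_{ik}y_k}
=\sum_{i=1}^m w_i\max_{j\in[n]}c^y_{ij}x_j .
\]
The SCFLP is the problem $\max_{x\in\X}\min_{y\in\Y}g(x,y)$, and
\[
\U_y=\{(\eta,x)\in\R\times\{0,1\}^n:\eta\le g(x,y)\}.
\]
The improved submodular inequalities, numbered (21) in \citet{Guo}, are
\begin{equation}\label{eq:isi}
\eta\le\sum_{i=1}^m w_i\Bigl(c^y_{i\ell_i}
+\sum_{j=1}^n(c^y_{ij}-c^y_{i\ell_i})^+x_j\Bigr),
\quad\forall\,(\ell_1,\dots,\ell_m)\in[n+1]^m .
\end{equation}
They define the polyhedron
$\CP_y=\{(\eta,x)\in\R\times[0,1]^n:\eqref{eq:isi}\}$ and the formulation
\begin{equation}\label{GSF}\tag{GSF}
\max\{\eta: x\in\X,\ (\eta,x)\in\CP_y\ \ \forall\,y\in\Y\}.
\end{equation}

\section{A counterexample to the convex hull description}\label{sec:counter}

\begin{proposition}\label{prop:counter}
Let $m=n=3$, $r=2$, $w=\one$, and
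\[
v=\begin{bmatrix}1&2&2\\2&1&2\\2&2&1\end{bmatrix},\qquad
x^*=\bigl(\tfrac12,\tfrac12,\tfrac12\bigr).
\]
Then $(\frac32,x^*)\in\CP_y\setminus\conv(\U_y)$ for every $y\in\Y$.
\end{proposition}

\begin{proof}
For every $y\in\Y$ and every $i$ we have $\max_k v_{ik}y_k=2$. Thus
$c^y_{ii}=\frac13$, and $c^y_{ij}=\frac12$ for $j\in[3]\setminus\{i\}$. At $x^*$, the
$i$-th bracket in \eqref{eq:isi} equals $\frac12$, $\frac12$, or $\frac23$ according
as $c^y_{i\ell_i}$ equals $\frac12$, $\frac13$, or $0$. Therefore
$(\frac32,x^*)\in\CP_y$.

If a binary vector $x$ has $0,1,2,3$ ones, then $g(x,y)=0,\frac43,\frac32,\frac32$,
respectively. It follows that
\[
6\eta\le 7+x_1+x_2+x_3
\]
holds on $\U_y$, and hence on $\conv(\U_y)$. At $(\frac32,x^*)$, its left-hand side
is $9$ and its right-hand side is $\frac{17}{2}$.
\end{proof}

The example also shows where the argument of \citet{Guo} breaks. Let
$f_i(x)=\max_j c^y_{ij}x_j$ and
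$\CZ_i=\{(\zeta,x)\in\R\times\{0,1\}^n:\zeta\le f_i(x)\}$. The proof of their Lemma
B.1 uses the inclusion $\conv(\CZ_i)\subseteq\{(\zeta,x):\zeta\le f_i(x)\}$. This
would be valid for a concave function, but $f_i$ is convex. In the example, for
$j\ne i$, the point $(\frac12,x^*)$ is the midpoint of $(\frac12,e_j)\in\CZ_i$ and
$(\frac12,\one-e_j)\in\CZ_i$, whereas $f_i(x^*)=\frac14$.

The lemma itself is false, since from $(\frac12,x^*)\in\conv(\CZ_i)$, $i\in[3]$, it
would give $(\frac32,x^*)\in\conv(\U_y)$. Each customer has a representation of $x^*$
by binary vectors that yields the share $\frac12$, but no representation does so for
all three at once.

\section{A corrected theorem based on preference sets}\label{sec:main}

The obstruction in Proposition \ref{prop:counter} is the triangle formed by the
customers' favorite pairs of locations. In this section, we show that odd cycles of
this kind are the only obstruction.

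\begin{definition}
The \emph{preference sets} of customer $i$ are the sets
$\{j\in[n]:v_{ij}\ge v_{i\ell}\}$, $\ell\in[n]$. Let $\CL$ be the family of the
preference sets of all customers. An \emph{odd cycle} consists of a set
$C=\{j_1,\dots,j_k\}$ of $k$ locations, with $k\ge3$ odd, and sets
$A_1,\dots,A_k\in\CL$ such that
\[
A_h\cap C=\{j_h,j_{h+1}\}\quad\forall\,h\in[k],\qquad\text{where }j_{k+1}=j_1 .
\]
The family $\CL$ is \emph{balanced} if it has no odd cycle.
\end{definition}

\subsection{A closed form for the improved submodular inequalities}

\begin{lemma}\label{lem:level}
For each $y\in\Y$, there are numbers $\alpha_A>0$, $A\in\CL$, such that the function
\[
\varphi_y(x)=\sum_{A\in\CL}\alpha_A\min\{1,x(A)\}
\]
agrees with $g(\cdot,y)$ on $\{0,1\}^n$ and satisfies
$\CP_y=\{(\eta,x)\in\R\times[0,1]^n:\eta\le\varphi_y(x)\}$. In particular,
$\conv(\U_y)\subseteq\CP_y$.
\end{lemma}

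\begin{proof}
For $t\ge0$, let $L_i(t)=\{j\in[n]:c^y_{ij}>t\}$. The numbers $c^y_{ij}$, $j\in[n]$,
are positive and are ordered like the $v_{ij}$. So the nonempty sets $L_i(t)$ are
exactly the preference sets of $i$, and each occurs on an interval of positive length.
Consequently,
\begin{equation}\label{eq:phi}
\varphi_y(x):=\sum_{i=1}^m w_i\int_0^\infty\min\{1,x(L_i(t))\}\,dt
\end{equation}
has the required form. For binary $x$, the integrand is $1$ when
$t<\max_jc^y_{ij}x_j$ and $0$ otherwise, so $\varphi_y(x)=g(x,y)$.

For $x\in[0,1]^n$ and $u\ge0$, we have
\[
u+\sum_{j=1}^n(c^y_{ij}-u)^+x_j
=\int_0^u1\,dt+\int_u^\infty x(L_i(t))\,dt
\ \ge\ \int_0^\infty\min\{1,x(L_i(t))\}\,dt .
\]
The step function $t\mapsto x(L_i(t))$ is nonincreasing, right-continuous, and
eventually zero. Equality therefore holds at the least $u\ge0$ with $x(L_i(u))\le1$.
This $u$ is zero or a jump point, so $u=c^y_{i\ell_i}$ for some $\ell_i\in[n+1]$. Thus
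the smallest right-hand side in \eqref{eq:isi} is $\varphi_y(x)$.
\end{proof}

\subsection{Strength of formulation (GSF)}

We need one fact about balanced families. It is due to \citet{Berge}, and we include a
version of the standard minimal counterexample proof; compare \citet{CCV}.

\begin{lemma}\label{lem:berge}
If $\CL$ is balanced, then for every $\CT\subseteq\CL$ all vertices of
$R(\CT)=\{x\in[0,1]^n:x(A)=1\ \forall\,A\in\CT\}$ are binary.
\end{lemma}

\begin{proof}
Suppose not. Take an inclusion-minimal $\CT$ such that $R(\CT)$ has a vertex $x$ with
$F=\{j:0<x_j<1\}\ne\varnothing$. That $x$ is a vertex means that
\begin{equation}\label{eq:vertex}
\text{no nonzero $d\in\R^n$ supported on $F$ satisfies $d(A)=0$ for all $A\in\CT$.}
\end{equation}
Hence $|\CT|\ge|F|\ge1$. Every $A\in\CT$ meets $F$, since otherwise it could be
dropped. As $x(A)=1$, it follows that $|A\cap F|\ge2$ and that $x$ vanishes on
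$A\setminus F$. In particular, $|\CT|\ge2$.

Fix $A\in\CT$ and choose $B\in\CT\setminus\{A\}$. Dropping one equation lowers the
rank by at most one, so by minimality $x$ lies strictly between two binary vertices
$s,s'$ of $R(\CT\setminus\{B\})$. Then $s_j+s'_j=1$ on $F$ and $s_j=s'_j=0$ on
$A\setminus F$. Thus $|A\cap F|=s(A)+s'(A)=2$.

The pairs $A\cap F$, $A\in\CT$, are therefore the edges of a graph on $F$, which is
bipartite because $\CL$ is balanced. Taking $d=1$ on one side and $d=-1$ on the other
contradicts \eqref{eq:vertex}.
\end{proof}

\begin{theorem}\label{thm:main}
For every instance and every $y\in\Y$,
\[
\conv(\U_y)=\CP_y\quad\Longleftrightarrow\quad\CL\text{ is balanced}.
\]
\end{theorem}

\begin{proof}
Let $\CL$ be balanced, and let $(\eta,x)\in\CP_y$. By Lemma \ref{lem:level},
$\eta=\varphi_y(x)-\delta$ with $\delta\ge0$. The function $\varphi_y$ is affine on
the polytope
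\[
\CQ=\bigl\{s\in[0,1]^n:\ s(A)\le1\text{ if }x(A)\le1,\ \
s(A)\ge1\text{ if }x(A)>1,\ \ \forall\,A\in\CL\bigr\},
\]
which contains $x$. A vertex $s$ of $\CQ$ is determined by its tight constraints, so
it is a vertex of $R(\{A\in\CL:s(A)=1\})$, and is binary by Lemma \ref{lem:berge}.
Writing $x=\sum_q\lambda_qs^q$ as a convex combination of vertices of $\CQ$, we get
\[
(\eta,x)=\sum_q\lambda_q\bigl(g(s^q,y)-\delta,\ s^q\bigr)\in\conv(\U_y).
\]

Conversely, let $C,A_1,\dots,A_k$ be an odd cycle. Put $x_j=\frac12$ on $C$ and
$x_j=0$ elsewhere. Suppose that the point $(\varphi_y(x),x)$ of $\CP_y$ lies in
$\conv(\U_y)$. Then $x$ is a convex combination $\sum_q\lambda_qs^q$ of binary
vectors, with all $\lambda_q>0$ and
$\varphi_y(x)\le\sum_q\lambda_q\varphi_y(s^q)$. By concavity,
\[
\min\{1,x(A)\}\ge\sum_q\lambda_q\min\{1,s^q(A)\}\quad\forall\,A\in\CL .
\]
Since every $\alpha_A$ is positive, these are all equalities. From $x(A_h)=1$ we
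obtain $s^q(A_h)\ge1$ for all $h$ and $q$. Each $s^q$ vanishes outside $C$, so summing
over $h$ gives $2s^q(C)\ge k$. As $k$ is odd, $s^q(C)\ge(k+1)/2$ for all $q$, which
contradicts $x(C)=k/2$.
\end{proof}

Thus the validity of \eqref{eq:claim} depends only on how the customers rank the
locations, and not on $w$, $r$, or $y$. Since $|\CL|\le mn$ and balanced matrices can
be recognized in polynomial time \citep{CCR}, it can also be decided in polynomial
time.

\begin{corollary}\label{cor:cases}
Identity \eqref{eq:claim} holds for all $y\in\Y$ if (i) $m\le2$ or $n\le2$; or
(ii) the customers and locations are nodes of a tree with positive edge lengths, and
for each $i$, $v_{ij}$ is a nonincreasing function of the distance from $i$ to $j$.
\end{corollary}

\begin{proof}
The sets of an odd cycle are pairwise incomparable, whereas the preference sets of one
customer are nested. An odd cycle therefore needs three customers as well as three
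locations, which proves (i). In case (ii), each preference set consists of the
locations in a ball of the tree, and the incidence matrix of balls versus nodes of a
tree is balanced \citep{Tamir}.
\end{proof}

By part (i), the counterexample is minimal in both $m$ and $n$. Part (ii) does not
extend to the plane. Place three locations at the corners of an equilateral triangle
and three customers at the midpoints of its sides. Every attractiveness that strictly
decreases with distance then produces an odd cycle, which persists when customers or
locations are added. This applies to both attractiveness functions used in the
experiments of \citet{Guo}.

Without any assumption on $\CL$, the following form of \eqref{eq:claim} is true. See
Appendix \ref{app:approx} for the proof.

\begin{theorem}\label{thm:approx}
For every instance and every $y\in\Y$, if $(\eta,x)\in\CP_y$, then
$((1-1/e)\eta,\,x)\in\conv(\U_y)$. No larger constant has this property, even if only
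points with $x([n])=p$ are considered.
\end{theorem}

In particular, adding the leader's cardinality constraint does not restore
\eqref{eq:claim}.

\section{Extended formulations}\label{sec:ef}

\subsection{The extended formulation for the SCFLP}

For $x\in[0,1]^n$ and $y\in\Y$, let
\[
Z(x)=\Bigl\{z\in\R_+^{mn}:z_{ij}\le x_j\ \forall\,i,j,\ \
\sum_{j=1}^nz_{ij}\le1\ \forall\,i\Bigr\},\qquad
\psi_y(z)=\sum_{i=1}^mw_i\sum_{j=1}^nc^y_{ij}z_{ij}.
\]
The second new formulation of \citet{Guo} is
\begin{equation}\label{EF}\tag{EF}
\max\{\eta:x\in\X,\ z\in Z(x)\cap\{0,1\}^{mn},\
\eta\le\psi_y(z)\ \ \forall\,y\in\Y\}.
\end{equation}
The next proposition collects the valid content of their Section 5. Appendix
\ref{app:ef} derives it directly from \eqref{eq:phi}, using their greedy allocation.

\begin{proposition}\label{prop:ef}
For each $x\in[0,1]^n$ there is $\hat z\in Z(x)$, binary if $x$ is binary, such that
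\[
\max_{z\in Z(x)}\psi_y(z)=\psi_y(\hat z)=\varphi_y(x)\quad\forall\,y\in\Y .
\]
\end{proposition}

By this proposition and Lemma \ref{lem:level}, the largest feasible $\eta$ for a given
$x$ is $\min_{y\in\Y}\varphi_y(x)$ in \eqref{GSF}, in \eqref{EF}, and in both LP
relaxations. Hence both formulations solve the SCFLP exactly, and their LP bounds
coincide, as \citet{Guo} state. On the other hand, the set
\[
\{(\eta,x,z):x\in[0,1]^n,\ z\in Z(x),\ \eta\le\psi_y(z)\}
\]
projects onto $\CP_y$. Their Theorem 5.2, which identifies this projection with
$\conv(\U_y)$, therefore holds exactly when $\CL$ is balanced.

\subsection{No compact extended formulation for $\conv(\U_y)$}

Theorem 1 of \citet{GJW} provides a family of $n$-node graphs such that every linear
extended formulation of the independent set polytope has $2^{\Omega(n/\log n)}$
inequalities. This rules out a repair by some other compact system.

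\begin{proposition}\label{prop:xc}
There is a family of instances with $m\le n^2$ such that, for every $y\in\Y$, every
linear extended formulation of $\conv(\U_y)$ has $2^{\Omega(n/\log n)}$ inequalities.
\end{proposition}

\begin{proof}
Take one of these graphs, with its nodes as locations and its edges as customers. Let
$v_{ij}=2$ if $j$ is an end of $i$, and $v_{ij}=1$ otherwise. For binary $x$, we have
$g(x,y)\le g(\one,y)$, with equality exactly when $x$ is the incidence vector of a
vertex cover. So $(\eta,x)\mapsto\one-x$ maps the face $\eta=g(\one,y)$ of
$\conv(\U_y)$ onto the independent set polytope. An extended formulation of
$\conv(\U_y)$ thus yields one of that polytope with no additional inequalities.
\end{proof}

\section{Conclusions}\label{sec:concl}

The improved submodular inequalities describe the hypograph of
$\sum_{A\in\CL}\alpha_A\min\{1,x(A)\}$. This hypograph equals $\conv(\U_y)$ precisely
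when the preference sets are balanced, so the unrestricted convex hull theorem of
\citet{Guo} is false and Theorem \ref{thm:main} covers every instance in which its
conclusion holds. In the other instances, the two sets differ by at most the factor
$1-1/e$ in the coordinate $\eta$. The exactness of \eqref{GSF} and \eqref{EF}, on
which the branch-and-cut algorithms of Guo et al.\ rely, is unaffected.

\appendix

\section{Proof of Theorem \ref{thm:approx}}\label{app:approx}

\begin{proof}
Let $(\eta,x)\in\CP_y$, and let $s$ be a random binary vector with independent
coordinates and mean $x$. For $A\in\CL$,
\[
\mathbb{E}\min\{1,s(A)\}=1-\prod_{j\in A}(1-x_j)\ge1-e^{-x(A)}
\ge(1-1/e)\min\{1,x(A)\},
\]
where the last step holds because $1-e^{-a}$ is concave, increasing, and zero at
$a=0$. Lemma \ref{lem:level} gives
$\mathbb{E}\,g(s,y)\ge(1-1/e)\varphi_y(x)\ge(1-1/e)\eta$. The set $\conv(\U_y)$
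contains $(\mathbb{E}\,g(s,y),x)$ and is closed under decreasing the first coordinate.
This proves the first assertion.

For the second, fix an integer $k\ge2$ and $\varepsilon\in(0,1)$. Let $n=r=k^2$ and
$p=k$, so that $y=\one$. Take one customer of demand $2/m$ for each of the
$m=\binom nk$ subsets of $[n]$ of size $k$. Let $v_{ij}=1$ if $j$ belongs to the subset
of customer $i$, and $v_{ij}=\varepsilon$ otherwise. Then $c^y_{ij}=\frac12$ in the
first case and $c^y_{ij}<\varepsilon$ in the second. The point $x=\one/k$ satisfies
$x([n])=p$ and $x(A)\ge1$ for all $A\in\CL$. Hence $\varphi_y(x)=g(\one,y)=1$ and
$(1,x)\in\CP_y$.

A binary vector $s$ with $q$ ones misses exactly $\binom{n-q}{k}$ of the subsets, so
\[
g(s,y)\le\theta(q):=1-\binom{n-q}{k}\Big/\binom nk+2\varepsilon .
\]
The increments $\theta(q+1)-\theta(q)=\binom{n-q-1}{k-1}/\binom nk$ are nonincreasing,
so the piecewise linear interpolation of $\theta$ on $[0,n]$ is concave. Since
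$x([n])=k$, Jensen's inequality shows that $(\eta,x)\in\conv(\U_y)$ implies
\[
\eta\le\theta(k)=1-\prod_{a=0}^{k-1}\Bigl(1-\frac{k}{k^2-a}\Bigr)+2\varepsilon
\le1-\Bigl(1-\frac1{k-1}\Bigr)^k+2\varepsilon .
\]
The last expression tends to $1-1/e$ as $k\to\infty$ and $\varepsilon\to0$.
\end{proof}

\section{Proof of Proposition \ref{prop:ef}}\label{app:ef}

\begin{proof}
Write $z_i=(z_{i1},\dots,z_{in})$. If $z\in Z(x)$, then $z_i(A)\le\min\{1,x(A)\}$ for
all $A\subseteq[n]$. By \eqref{eq:phi},
\begin{equation}\label{eq:z}
\psi_y(z)=\sum_{i=1}^mw_i\int_0^\infty z_i(L_i(t))\,dt\le\varphi_y(x).
\end{equation}
For each $i$, list the locations as $j_1,\dots,j_n$ in nonincreasing order of
$v_{ij}$. Put $B_h=\{j_1,\dots,j_h\}$, with $B_0=\varnothing$, and set
\[
\hat z_{ij_h}=\min\{1,x(B_h)\}-\min\{1,x(B_{h-1})\},\quad h\in[n].
\]
Then $0\le\hat z_{ij}\le x_j$ and $\hat z_i(B_h)=\min\{1,x(B_h)\}$, so
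$\hat z\in Z(x)$. This vector does not depend on $y$ and is binary when $x$ is. For
every $y$ and $t$, the set $L_i(t)$ is one of the sets $B_h$. Hence $\hat z$ attains
equality in \eqref{eq:z} for all $y\in\Y$.
\end{proof}

\end{document}
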